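\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Capa}{Cap}

\begin{document}

\title[Heat semigroup scattering and capacity]{Two-sided capacity bounds for the heat semigroup scattering transform, with an application to the detection and localization of anomalies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The scattering transform of Bodmann and Emilsdottir uses one low-pass and one high-pass filter, both obtained from the heat semigroup of a graph Laplacian $\Delta$. We consider its residual energy at depth $k$ plus $1/k$ times the squared norm of the sum of its first $k$ outputs. We prove that this quantity agrees, within a universal factor, with a capacity of the input $f$, the minimum of $\langle (I+ke^{-t\Delta})^{-1}h,h\rangle$ over all $h\ge |f|$. The factor is independent of the graph, the Laplacian, the scale $t$, the signal and the depth. It follows that the residual energy summed over the first $k$ layers is at most $31$ times that of the cascade with every nonlinear step removed, although no such comparison holds layer by layer. On $\mathbb R^d$, the capacity is comparable, with constants depending on $d$, to the energy of the largest fraction $1/k$ of the values in each window of side $\sqrt t$. We also bound the residuals of networks with learned nonexpansive channel mixing, and we localize the residual bounds, uniformly in depth, with slowly decaying polynomial weights.
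\end{abstract}

\maketitle

\section{Introduction}

This paper identifies what the deep layers of a scattering transform based on a heat semigroup measure. Scattering transforms go back to Mallat \cite{Mallat}. They alternate filters with a pointwise modulus and release a low-pass output at every layer. The energy not yet released is the residual, and its decay determines how many layers a signal requires.

On Euclidean spaces, Waldspurger \cite{Wald} and Wiatowski, Grohs and B\"olcskei \cite{WGB} bounded the residual in terms of the smoothness of the input. F\"uhr and Getter \cite{FG} showed that for wavelets the decay can be arbitrarily slow. Recently, Getter \cite{Getter26} proved energy conservation, and polynomial decay for Sobolev inputs, for all integrable Parseval filter banks whose low-pass multiplier does not vanish at the origin. On graphs, Zou and Lerman \cite{ZL} obtained an exponential rate that deteriorates with the number of vertices; see also \cite{PTGWH,Getter25}. These results give upper bounds for classes of signals, or lower bounds for specially constructed ones. We know of no earlier estimate that is two-sided for each individual signal.

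Our starting point is the work of Bodmann and Emilsdottir \cite{BE}. Given a Laplacian $\Delta$, which may be adapted to the data, they put $T=e^{-t\Delta/2}$, $S=(I-e^{-t\Delta})^{1/2}$ and
$$
 g_0=f,\qquad f_{j+1}=T|g_j|,\qquad g_{j+1}=S|g_j| \, .
$$
They remove one nonlinear step at a time with the Beurling-Deny inequality $\|S|g|\|\le\|Sg\|$ and arrive at $\|g_k\|^2\le(1-e^{-t\lambda_{\max}})^k\|f\|^2$, where $\lambda_{\max}$ is the largest eigenvalue of $\Delta$. This bound becomes effective only at depths of order $e^{t\lambda_{\max}}$. They use the norms of the layers to detect anomalies, for which one also needs lower bounds, and they leave localized estimates to future work.

The main contributions are as follows.
\begin{itemize}
\item For every graph, every $t>0$, every signal and every $k\ge1$,
$$
 \cC_k(f)\le \|g_k\|^2+\frac1k\|f_1+\dots+f_k\|^2\le 444\,\cC_k(f)\, ,
$$
where $\cC_k(f)=\min_{h\ge|f|}\langle (I+ke^{-t\Delta})^{-1}h,h\rangle$ (Theorem~\ref{thm:main}). Up to a universal factor, $k$ nonlinear layers thus compute the value of one convex obstacle problem.
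\item All nonlinear steps can be removed at once after summing over layers: $\sum_{j<k}\|g_j\|^2\le31\sum_{j<k}\|S^jf\|^2$. Without the sums this fails for every constant (Corollary~\ref{cor:linear} and Example~\ref{ex:three}).
\item The same capacity bounds the residual when $J$ nonnegative channels are mixed by arbitrary nonexpansive maps that fix the origin, at the cost of a factor $J$ (Theorem~\ref{thm:channels}).
\item On $\mathbb R^d$, and on $\mathbb Z^d$ for $t\ge1$, the capacity is comparable to an explicit expression in local order statistics. For compactly supported signals on $\mathbb R^d$ and $0<\theta<1$, the rate $\|g_k\|^2=O(k^{-\theta})$ holds exactly when $f$ is in weak $L^{2/(1-\theta)}$. These rates depend on the peaks of a signal and require no smoothness (Theorem~\ref{thm:order} and Corollary~\ref{cor:weak}).
\item The residual obeys localized upper and averaged lower bounds on every finite connected graph. The weights decay like a power less than $1/2$ of the distance, on a length scale of order $t\lambda_{\max}$ that does not grow with the depth (Theorem~\ref{thm:local}).
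\end{itemize}
All results concern a single high-pass filter. We make no claim for wavelet scattering with several frequency bands.

The closest precedent for our method is the work of Mallat and Waldspurger \cite{MW}, where the low-pass filter is an expectation. They showed that the norms of the outputs are not summable for an unbounded input, and they remarked that deep coefficients describe the tail of its distribution. The pointwise inequalities behind Proposition~\ref{prop:lower}, Lemma~\ref{lem:decay} and Theorem~\ref{thm:channels} adapt inequalities from their proof. The capacity is a $K$-functional built on a classical capacity of potential theory \cite{AH}, and the passage to decay rates follows the Jackson-Bernstein scheme \cite{DL}. The recursion $g\mapsto S|g|$ also has the form of a homogeneous modulus iteration for a linear complementarity problem \cite{KSD}. The main new step is the bound on the sum of the outputs in Lemmas~\ref{lem:variation} and~\ref{lem:sum}.

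Section~\ref{sec:prelim} sets up the transform and the capacity, and Section~\ref{sec:main} proves their equivalence. Section~\ref{sec:stat} evaluates the capacity in statistical terms. Section~\ref{sec:anomaly} treats anomaly detection and localization.

\section{Preliminaries}\label{sec:prelim}

For a finite directed graph $(V,E)$ with weight $w:E\to(0,\infty)$ and drift $a:E\to\mathbb R$, the Laplacian $\Delta_{w,a}$ of \cite{BE} is the operator on $\ell^2(V)$ with quadratic form
$$
 \sum_{(i,j)\in E}w(i,j)\,|e^{a(i,j)}f(i)-f(j)|^2 \, .
$$
Its off-diagonal entries are nonpositive, so its heat semigroup is positivity preserving. If $a(i,j)=\phi(j)-\phi(i)$ for a potential $\phi$, then $\Delta_{w,a}e^\phi=0$.

Our proofs need less structure. Throughout, $(V,m)$ is a $\sigma$-finite measure space, signals belong to the real space $L^2(V,m)$, and \emph{$T$ is a self-adjoint, positivity preserving operator with $\|T\|\le1$}. We write $P=T^2$ and $S=(I-P)^{1/2}$. This covers $T=e^{-t\Delta_{w,a}/2}$ as well as heat semigroups on infinite graphs, manifolds and $\mathbb R^d$. Inequalities between functions are understood almost everywhere.

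\begin{defn}
For $f\in L^2(V,m)$, let $g_0=f$, $f_{j+1}=T|g_j|$ and $g_{j+1}=S|g_j|$. We abbreviate $u_j=|g_j|$ and $F_k=f_1+\dots+f_k$, and for $k\ge1$ we set
$$
 \cN_k(f)=\|g_k\|^2+\frac1k\|F_k\|^2 \, .
$$
\end{defn}

Since $\|Sv\|^2+\|Tv\|^2=\|v\|^2$ and the modulus is nonexpansive, the transforms of two signals $f$ and $f'$ satisfy
\begin{equation}\label{eq:nonexp}
 \|u_k-u_k'\|^2+\sum_{j=1}^k\|f_j-f_j'\|^2\le\|u_0-u_0'\|^2 \, .
\end{equation}
For the same reason,
\begin{equation}\label{eq:pyth}
 \|f_{j+1}\|^2\le\|u_j\|^2-\|u_{j+1}\|^2 \, .
\end{equation}
Equality holds in \eqref{eq:pyth}, but we do not use it. The next lemma shows that the high-pass filter subtracts a positive operator from the identity.

\begin{lemma}\label{lem:Q}
The operators $Q=I-S$ and $R=(I+S)^{-1}$ are positivity preserving, commute with $T$, and satisfy $Q=TRT$. Their spectra lie in $[0,1]$ and $[1/2,1]$, respectively.
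\end{lemma}
\begin{proof}
On $[0,1]$ we have $1-\sqrt{1-p}=\sum_{n\ge1}c_np^n$, where $c_n>0$, $\sum c_n=1$ and $c_n=O(n^{-3/2})$. Dividing by $p$ gives the series for $(1+\sqrt{1-p})^{-1}$. Hence $Q=\sum c_nP^n$ and $R=\sum c_nP^{n-1}$, and the claims follow.
\end{proof}

The transform can therefore be written as
\begin{equation}\label{eq:rec}
 u_{j+1}=|u_j-q_j|\, ,\qquad q_j=Qu_j=TRf_{j+1}\ge0 \, .
\end{equation}

\begin{defn}
For $s>0$, the \emph{capacity of $f$ at depth $s$} is
$$
 \cC_s(f)=\min\{\langle(I+sP)^{-1}h,h\rangle : h\in L^2(V,m),\ h\ge|f|\} \, .
$$
\end{defn}

The minimum exists because we minimize an equivalent Hilbert norm over a closed convex set.

\begin{lemma}\label{lem:cap}
For $s>0$ and $f\in L^2(V,m)$,
\begin{align}
 \cC_s(f)&=\min\Big\{\|e\|^2+\frac1s\|y\|^2 : e,y\ge0,\ |f|\le e+Ty\Big\} \label{eq:primal}\\
 &=\sup_{v\ge0,\ v\ne0}\frac{\langle|f|,v\rangle^2}{\|v\|^2+s\|Tv\|^2} \, . \label{eq:dual}
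\end{align}
Moreover,
\begin{equation}\label{eq:resolvent}
 \frac{\|f\|^2}{1+s}\le\cC_s(f)\le\langle(I+sP)^{-1}f,f\rangle \, .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $f\neq0$. If $|f|\le e+Ty$ and $v\ge0$, then $\langle|f|,v\rangle\le\|e\|\|v\|+\|y\|\|Tv\|$. By the Cauchy-Schwarz inequality, the supremum in \eqref{eq:dual} is at most the infimum in \eqref{eq:primal}.

Let $h$ be the minimizer in the definition of $\cC_s(f)$ and let $v=(I+sP)^{-1}h$. Then $\langle v,h'-h\rangle\ge0$ for all $h'\ge|f|$, which forces $v\ge0$ and $\langle v,h-|f|\rangle=0$. Thus
$$
 \cC_s(f)=\langle|f|,v\rangle=\|v\|^2+s\|Tv\|^2 \, .
$$
The value $\cC_s(f)$ is attained in \eqref{eq:dual} by this $v$, and in \eqref{eq:primal} by $e=v$, $y=sTv$. This proves both identities.

The lower bound in \eqref{eq:resolvent} follows from \eqref{eq:dual} with $v=|f|$. For the upper bound, put $v=(I+sP)^{-1}f$ and use $|f|\le|v|+T|sTv|$ in \eqref{eq:primal}.
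\end{proof}

\section{Two-sided norm bounds for the scattering transform}\label{sec:main}

The lower bound holds because the network constructs a majorant of its input.

\begin{prop}\label{prop:lower}
For $k\ge1$ we have $|f|\le u_k+TRF_k$, and consequently $\cC_k(f)\le\cN_k(f)$.
\end{prop}
\begin{proof}
By \eqref{eq:rec}, $u_j\le u_{j+1}+TRf_{j+1}$. We sum over $0\le j<k$ and apply \eqref{eq:primal} with $e=u_k$ and $y=RF_k$.
\end{proof}

It remains to show that this majorant is nearly optimal. In the next three lemmas we assume that
\begin{equation}\label{eq:dom}
 |f|\le Ty\qquad\text{for some }y\ge0\text{ with }\|y\|=A>0 \, ,
\end{equation}
and we write $W_j=\|u_j\|^2$. The modulus destroys the smoothness of a signal. In contrast, domination by a smooth function survives all layers.

\begin{lemma}\label{lem:decay}
Under \eqref{eq:dom}, there is $Y\ge0$ with $\|Y\|^2\le2A^2$ such that $u_j\le TY$ for all $j$. Moreover, $W_k\le2A^2/(k+2)$ for all $k\ge0$.
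\end{lemma}
\begin{proof}
Let $Y=(y^2+\sum_{j\ge1}(Rf_j)^2)^{1/2}$. By \eqref{eq:pyth}, $\|Y\|^2\le A^2+W_0\le2A^2$. The function $TY$ dominates $u_0$ and every $q_j$. Since $u_{j+1}\le\max(u_j,q_j)$, it dominates every $u_j$. Hence
\begin{equation}\label{eq:WY}
 W_j\le\langle u_j,TY\rangle=\langle f_{j+1},Y\rangle\le\sqrt2\,A\,\|f_{j+1}\| \, .
\end{equation}
With \eqref{eq:pyth} this gives $W_j-W_{j+1}\ge W_j^2/(2A^2)$. As long as $W_{j+1}>0$, we obtain $1/W_{j+1}-1/W_j\ge1/(2A^2)$. The claim follows from $W_0\le A^2$.
\end{proof}

Next we compare the transform with its own shift by one layer. This shows that the sequence of outputs has bounded variation.

\begin{lemma}\label{lem:variation}
Under \eqref{eq:dom}, $\sum_{l\ge1}\|f_{l+1}-f_l\|\le3.51\,A$.
\end{lemma}
\begin{proof}
Let $\delta_j=u_{j+1}-u_j$ and $D_j=\|\delta_j\|^2$, so that $T\delta_j=f_{j+2}-f_{j+1}$. By \eqref{eq:rec}, $|\delta_{j+1}|\le|S\delta_j|$ and $|\delta_j|\le q_j$. Therefore
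$$
 \|T\delta_j\|^2\le D_j-D_{j+1}\qquad\text{and}\qquad D_j\le\|f_{j+1}\|^2\le W_j-W_{j+1} \, .
$$
We sum by parts twice, dropping nonpositive boundary terms, and use Lemma~\ref{lem:decay}:
\begin{align*}
 \sum_{j\ge0}(j+1)^{3/2}\|T\delta_j\|^2
 &\le\frac32\sum_{j\ge0}\sqrt{j+1}\,D_j
 \le\frac32\sum_{j\ge0}\big(\sqrt{j+1}-\sqrt j\big)W_j\\
 &\le3A^2\int_0^\infty\frac{dx}{2\sqrt x\,(1+x)}=\frac{3\pi}2A^2 \, .
\end{align*}
By the Cauchy-Schwarz inequality, $\sum_j\|T\delta_j\|\le(\frac{3\pi}2\zeta(\frac32))^{1/2}A\le3.51\,A$.
\end{proof}

We turn to the sum of the outputs. At each point we divide the layers into runs during which $u_j>q_j$. Within a run the modulus is inactive and the signal only decreases, so its total is controlled by its height at the start. The modulus can start new runs, but their starting heights are controlled by the preceding lemma.

\begin{lemma}\label{lem:sum}
Under \eqref{eq:dom}, $\|F_k\|\le21A$ and $\sum_{j<k}W_j\le30A^2$ for all $k\ge1$.
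\end{lemma}
\begin{proof}
Let $z_j=(u_j-q_j)_+$. Then $z_j\le u_{j+1}$, with equality where $z_j>0$. For $0\le l\le j$, let $\Omega_{l,j}$ be the set on which $z_l,\dots,z_j$ are all positive and, if $l\ge1$, $z_{l-1}=0$. For fixed $j$, these sets partition $\{z_j>0\}$. We define
$$
 z_{l,j}=z_j1_{\Omega_{l,j}}\, ,\qquad\beta_l=\sum_{j=l}^{k-1}z_{l,j}\, ,\qquad Z=\sum_{j<k}z_j=\sum_{l<k}\beta_l \, .
$$

We first bound the starting heights. Put $y_0=y$, and $y_l=R|f_{l+1}-f_l|$ for $l\ge1$. We claim that $z_l\le Ty_l$ on $\Omega_{l,j}$. For $l=0$ this follows from \eqref{eq:dom}. For $l\ge1$, the condition $z_{l-1}=0$ gives $u_l\le q_{l-1}$, and so
$$
 z_l=u_l-q_l\le q_{l-1}-q_l=TR(f_l-f_{l+1})\le Ty_l \, .
$$

Next we estimate the runs that start at layer $l$. On $\Omega_{l,j}$ we have $z_i=z_{i-1}-q_i$ for $l<i\le j$, hence $z_j+\sum_{i=l+1}^jq_i=z_l$. Since $Q$ preserves positivity, $q_i\ge Qz_{l,i-1}$ everywhere for $i>l$. It follows that
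$$
 z_{l,j}+\sum_{i=l}^{j-1}Qz_{l,i}\le Ty_l\qquad\text{on }\Omega_{l,j} \, .
$$
We multiply by $z_{l,j}$, integrate, and sum over $l\le j<k$. Because $Q$ is self-adjoint with $\|Q\|\le1$, the left-hand side becomes
$$
 \sum_j\|z_{l,j}\|^2+\sum_{i<j}\langle Qz_{l,i},z_{l,j}\rangle\ge\frac12\langle Q\beta_l,\beta_l\rangle=\frac12\|R^{1/2}T\beta_l\|^2 \, .
$$
The right-hand side becomes $\langle T\beta_l,y_l\rangle\le\|R^{1/2}T\beta_l\|\,\|R^{-1/2}y_l\|$. Thus
$$
 \|RT\beta_l\|\le\|R^{1/2}T\beta_l\|\le2\|R^{-1/2}y_l\| \, .
$$
This is at most $2\sqrt2A$ for $l=0$ and at most $2\|f_{l+1}-f_l\|$ for $l\ge1$. By Lemma~\ref{lem:variation}, $\|RTZ\|\le(2\sqrt2+7.02)A\le10A$.

Finally we pass from $Z$ to $F_k$. The identity $|x|+x=2x_+$ gives $u_{j+1}+Su_j\le2z_j$. Summing over $j<k$ yields
$$
 (I+S)\sum_{j<k}u_j\le2Z+u_0 \, .
$$
Applying the positivity preserving operator $RT$, we get $0\le F_k\le2RTZ+RTu_0$. Hence $\|F_k\|\le21A$. By \eqref{eq:WY}, $\sum_{j<k}W_j\le\langle F_k,Y\rangle\le21\sqrt2A^2\le30A^2$.
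\end{proof}

We can now drop assumption \eqref{eq:dom}.

\begin{thm}\label{thm:main}
Let $T$ be a self-adjoint, positivity preserving contraction on $L^2(V,m)$. For every $f\in L^2(V,m)$ and every $k\ge1$,
$$
 \cC_k(f)\le\|g_k\|^2+\frac1k\|f_1+\dots+f_k\|^2\le444\,\cC_k(f) \, .
$$
In addition,
$$
 \|g_k\|^2\le3\,\cC_k(f)\qquad\text{and}\qquad\frac1k\sum_{j=0}^{k-1}\|g_j\|^2\le31\,\cC_k(f) \, .
$$
\end{thm}
\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. Let $e,y$ be optimal in \eqref{eq:primal} for $s=k$, and put $f'=\min(|f|,Ty)$. Then $\||f|-f'\|\le\|e\|$, and the preceding lemmas apply to $f'$ with $A=\|y\|$ (trivially so if $y=0$). Since $\frac1k\|F_k-F_k'\|^2\le\sum_{j\le k}\|f_j-f_j'\|^2$, inequality \eqref{eq:nonexp} gives
$$
 \cN_k(f)^{1/2}\le\|e\|+\cN_k(f')^{1/2}\le\|e\|+\sqrt{2+21^2}\,\frac{\|y\|}{\sqrt k}\le\big(444\,\cC_k(f)\big)^{1/2} \, .
$$
In the same way,
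$$
 \|g_k\|\le\|e\|+\sqrt{\frac2k}\,\|y\|\, ,\qquad
 \Big(\frac1k\sum_{j<k}\|g_j\|^2\Big)^{1/2}\le\|e\|+\sqrt{\frac{30}k}\,\|y\| \, ,
$$
and the Cauchy-Schwarz inequality gives the remaining bounds.
\end{proof}

\begin{rem}
The proof uses only that the activation in \eqref{eq:rec} is nonnegative, $1$-Lipschitz, and equal to the identity on $[0,\infty)$. With $u_0=|f|$ and $\|u_j\|$ in place of $\|g_j\|$, the theorem therefore also holds for the rectified recursion $u_{j+1}=(Su_j)_+$.
\end{rem}

At infinite depth we recover the classical capacity with kernel $T$,
$$
 \Capa(f)=\inf\{\|y\|^2 : y\ge0,\ Ty\ge|f|\}\in[0,\infty] \, .
$$

\begin{cor}\label{cor:infinite}
Assume that $\cC_k(f)\to0$, which is automatic if $T$ is injective, in particular for a heat semigroup. Then
$$
 \Capa(f)\le\Big\|\sum_{j\ge1}f_j\Big\|^2\le441\,\Capa(f) \, .
$$
\end{cor}
\begin{proof}
For injective $T$, $\cC_k(f)\to0$ by \eqref{eq:resolvent} and the spectral theorem. The upper bound follows from Lemma~\ref{lem:sum} and monotone convergence. By Theorem~\ref{thm:main}, $u_k\to0$. If $F=\sum f_j$ is in $L^2$, Proposition~\ref{prop:lower} then gives $|f|\le TRF$.
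\end{proof}

The next consequence extends the Beurling-Deny inequality from one layer to the entire network.

\begin{cor}\label{cor:linear}
For every $f\in L^2(V,m)$ and $k\ge1$,
$$
 \|g_k\|^2\le3\langle(I+kP)^{-1}f,f\rangle\qquad\text{and}\qquad\sum_{j=0}^{k-1}\|g_j\|^2\le31\sum_{j=0}^{k-1}\|S^jf\|^2 \, .
$$
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:main} with \eqref{eq:resolvent}. For the second bound, note that $(1-p)^k\le(1+kp)^{-1}$ on $[0,1]$. Hence $k/(1+kp)\le\sum_{j<k}(1-p)^j$, and the spectral theorem applies.
\end{proof}

\begin{ex}\label{ex:three}
The sums cannot be omitted, and the order $1/k$ in the first bound cannot be improved. Fix $k$, and let $t=1$ and $\eta=1/(4k)$. On the path with vertices $1,2,3$, choose the potential and weight
$$
 e^{2\phi}=\Big(\frac{1-\eta}2,\ \eta,\ \frac{1-\eta}2\Big)\, ,\qquad w(i,j)=\frac{1-\eta}2\,e^{-2\phi(j)} \, .
$$
The Laplacian has the eigenvectors $e^\phi$, $f=e^\phi(1,0,-1)$ and $\psi=e^\phi(-\eta,1-\eta,-\eta)$, with products taken pointwise. Their eigenvalues are $0$, $1$ and $1/\eta$. Modulo multiples of $e^\phi$ we have $|f|=-\psi$ and $|\psi|=(1-2\eta)\psi$. Also $\|\psi\|^2=\eta\|f\|^2$. Therefore
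$$
 \|g_k\|^2=(1-e^{-4k})^k(1-2\eta)^{2k-2}\,\eta\,\|f\|^2\ge\frac{\|f\|^2}{12k} \, ,
$$
whereas $\|S^kf\|^2=(1-e^{-1})^k\|f\|^2$.
\end{ex}

The residual norms alone also control the capacity, in an averaged sense. We use an elementary inequality of Stechkin type. If $a_j,b_j\ge0$ and $\sum_{j\ge n}a_j^2\le b_n^2$ for all $n$, then by the Cauchy-Schwarz inequality
\begin{equation}\label{eq:stechkin}
 \sum_{j=0}^{k-1}a_j=\sum_{n=0}^{k-1}\sum_{j=n}^{k-1}\frac{a_j}{j+1}\le\sqrt2\sum_{n=0}^{k-1}\frac{b_n}{\sqrt{n+1}} \, .
\end{equation}

\begin{cor}\label{cor:rates}
For $k\ge1$,
$$
 \frac13\|g_k\|^2\le\cC_k(f)\le\frac3k\Big(\sum_{n=0}^{k-1}\frac{\|g_n\|}{\sqrt{n+1}}\Big)^2 \, .
$$
For $0<\theta<1$, the quantities $\sup_{k\ge0}(k+1)^\theta\|g_k\|^2$ and $\sup_{k\ge1}k^\theta\cC_k(f)$ are comparable, with constants depending only on $\theta$.
\end{cor}
\begin{proof}
Let $\Sigma$ be the sum in parentheses. Since $\|g_n\|$ is nonincreasing, $\|g_k\|\le\Sigma/\sqrt k$. By \eqref{eq:pyth} and \eqref{eq:stechkin}, $\|F_k\|\le\sqrt2\,\Sigma$. Thus $\cC_k(f)\le\cN_k(f)\le3\Sigma^2/k$. The last claim follows from the two bounds, together with $\|g_0\|^2\le2\,\cC_1(f)$ and $\sum_{n<k}(n+1)^{-(1+\theta)/2}\le\frac2{1-\theta}k^{(1-\theta)/2}$.
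\end{proof}

These residual bounds persist for networks with learned weights. For $U:V\to\mathbb R^J$, we let $|U|$ be the pointwise Euclidean norm, and operators act on each channel separately.

\begin{thm}\label{thm:channels}
Let $\Phi_{j,x}:\mathbb R^J\to[0,\infty)^J$ be $1$-Lipschitz maps, measurable in $x$, with $\Phi_{j,x}(0)=0$. Let $U_0:V\to[0,\infty)^J$ be square integrable, $f=|U_0|$, and $U_{j+1}(x)=\Phi_{j,x}(SU_j(x))$. Then for $k\ge1$,
$$
 \|U_k\|^2\le3\,\cC_{k/J}(f)\le3J\,\cC_k(f) \, .
$$
If all $\Phi_{j,x}$ preserve the Euclidean norm, as does an orthogonal matrix followed by the componentwise modulus, then also
$$
 \cC_k(f)\le\frac3k\Big(\sum_{n=0}^{k-1}\frac{\|U_n\|}{\sqrt{n+1}}\Big)^2 \, .
$$
\end{thm}
\begin{proof}
The analogues of \eqref{eq:nonexp} and \eqref{eq:pyth} hold as before. Pairing with unit vectors shows that $|TX|\le T|X|$ for vector-valued $X$.

Assume first \eqref{eq:dom}. Since $U_j$ and $QU_j$ have nonnegative entries, $|U_{j+1}|^2\le|U_j|^2+|QU_j|^2$. Hence $|U_j|\le TY$ for all $j$, where $Y=(y^2+\sum_i|RTU_i|^2)^{1/2}$ satisfies $\|Y\|^2\le2A^2$. Bounding $|U_j|$ by the sum of its entries gives $T|U_j|\le\sqrt J\,|TU_j|$. Therefore
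$$
 \|U_j\|^2\le\langle T|U_j|,Y\rangle\le\sqrt{2J}\,A\,\|TU_j\| \, ,
$$
and $\|U_k\|^2\le2JA^2/k$ follows as in Lemma~\ref{lem:decay}.

In general, let $e,y$ be optimal in \eqref{eq:primal} for $s=k/J$, and shorten each vector $U_0(x)$ to length $\min(f,Ty)(x)$. This changes $U_0$ by at most $\|e\|$ in norm, so $\|U_k\|\le\|e\|+\sqrt{2J/k}\,\|y\|$. The first claim follows, with $\cC_{k/J}\le J\cC_k$ by \eqref{eq:primal}.

In the norm preserving case, $|U_j|\le|U_{j+1}|+T|RTU_j|$. Thus $f\le|U_k|+T\sum_{j<k}|RTU_j|$, and we conclude with \eqref{eq:primal} and \eqref{eq:stechkin} as in Corollary~\ref{cor:rates}.
\end{proof}

In particular, for fixed $J$ and $0<\theta<1$, whether the residual energy is $O(k^{-\theta})$ does not depend on the choice of norm preserving maps $\Phi_{j,x}$.

\section{Statistical properties of the capacity}\label{sec:stat}

We first express the capacity through order statistics. Let $\mathcal B$ be a countable partition of $V$ into windows of finite positive measure, and let $\Pi$ replace a function by its average on each window. We assume that for some $\kappa\ge1$,
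\begin{equation}\label{eq:windows}
 \kappa^{-1}\|\Pi v\|^2\le\|Tv\|^2\le\kappa\|\Pi v\|^2\qquad\text{for all }v\ge0 \, .
\end{equation}

This holds, with $\kappa$ depending only on $d$, for the standard heat semigroup on $\mathbb R^d$ with cubes of side $\sqrt t$, and on $\mathbb Z^d$ with $t\ge1$ and cubes of side $\lceil\sqrt t\rceil$. Indeed, the kernel of $P$ satisfies $p_t(x,x')\ge ct^{-d/2}$ within a cube and $p_t(x,x')\le Ct^{-d/2}e^{-c|x-x'|/\sqrt t}$ everywhere; see \cite{Delmotte} for the discrete case. The first bound gives the left inequality in \eqref{eq:windows}. The second gives the right one by Schur's test on the set of cubes. Condition \eqref{eq:windows} also holds, with one window and $\kappa=1$, when $T$ is the expectation on a probability space.

Let $f_B^*$ be the decreasing rearrangement of $|f|1_B$, and put
$$
 \cM_k(f)=\sum_{B\in\mathcal B}\int_0^{m(B)/k}f_B^*(r)^2\,dr \, .
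$$
This is the energy of the largest fraction $1/k$ of the values in each window.

\begin{thm}\label{thm:order}
Under \eqref{eq:windows}, for all $f\in L^2(V,m)$ and $k\ge1$,
$$
 \frac1{2\kappa}\cM_k(f)\le\cC_k(f)\le\kappa\,\cM_k(f) \, .
$$
Consequently, $(2\kappa)^{-1}\cM_k(f)\le\cN_k(f)\le444\kappa\,\cM_k(f)$.
\end{thm}
\begin{proof}
By \eqref{eq:dual}, replacing $T$ by $\Pi$ changes $\cC_k$ by at most a factor $\kappa$. It thus suffices to treat $T=\Pi$ and $\kappa=1$.

Let $\tau_B=f_B^*(m(B)/k)$, $y=\sum_B\tau_B1_B$ and $e=(|f|-y)_+$. Then
$$
 \|e\|^2+\frac1k\|y\|^2=\sum_B\int_0^{m(B)/k}\big((f_B^*-\tau_B)^2+\tau_B^2\big)\,dr\le\cM_k(f) \, .
$$
Conversely, suppose $|f|\le e+\Pi y$ with $e,y\ge0$, and let $y_B$ be the average of $y$ on $B$. Then $f_B^*\le e_B^*+y_B$, so $\cM_k(f)\le2\|e\|^2+\frac2k\|y\|^2$. Now apply \eqref{eq:primal} and Theorem~\ref{thm:main}.
\end{proof}

\begin{cor}\label{cor:weak}
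Assume \eqref{eq:windows}.
\begin{enumerate}
\item If $f$ is supported in finitely many windows and $0<\theta<1$, then $\|g_k\|^2=O(k^{-\theta})$ if and only if $f\in L^{p,\infty}$ with $p=2/(1-\theta)$.
\item For every $f\in L^2(V,m)$, the quantities $\|\sum_{j\ge1}f_j\|^2$ and $\sum_Bm(B)\|f\|_{L^\infty(B)}^2$ are comparable, with constants depending only on $\kappa$.
\end{enumerate}
\end{cor}
\begin{proof}
By monotonicity of $f_B^*$, the bound $\int_0^\varepsilon f_B^*(r)^2dr=O(\varepsilon^\theta)$ is equivalent to $f_B^*(r)=O(r^{-1/p})$. Thus (1) follows from Corollary~\ref{cor:rates} and Theorem~\ref{thm:order}.

For (2), $\cM_k(f)\to0$ by dominated convergence, so Corollary~\ref{cor:infinite} applies. With \eqref{eq:primal} and Theorem~\ref{thm:main} it gives
$$
 \frac1{444}\|F_k\|^2\le k\,\cC_k(f)\le\Capa(f)\le\Big\|\sum_{j\ge1}f_j\Big\|^2 \, .
$$
The claim follows because $k\cM_k(f)$ increases to $\sum_Bm(B)\|f\|^2_{L^\infty(B)}$.
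\end{proof}

Each output is a local average, yet by (2) the sum of the outputs has a norm comparable to that of the max-pooled signal. For scalar random variables, (1) makes precise the remark in \cite{MW} that deep coefficients describe tails.

Next we consider the log-normal model of \cite{BE}. The following bound needs no independence and no restriction to a subset of edges. It does not involve $w$, $t$ or $\lambda_{\max}$.

\begin{cor}
Let $T=e^{-t\Delta_{w,a}/2}$ on a finite graph, where $a$ has the potential $\phi$. Let $f=e^{\phi+\nu}$, where each $\nu(i)$ is normal with $\mathbb E[e^{\nu(i)}]=1$ and variance at most $\sigma^2$, $\sigma>0$. Then for $k\ge1$,
$$
 \frac13\,\mathbb E\|g_k\|^2\le\mathbb E\,\cC_k(f)\le\frac2k\,e^{\sigma^2+2\sigma\sqrt{2\ln k}}\,\|e^\phi\|^2 \, .
$$
\end{cor}
\begin{proof}
For $p\ge2$ we have $\mathbb E[e^{p\nu(i)}]\le M^p$ with $M=e^{(p-1)\sigma^2/2}$. Let $\tau=Mk^{1/p}$. Since $Te^\phi=e^\phi$, we may use $y=\tau e^\phi$ and $e=(f-y)_+$ in \eqref{eq:primal}. The inequality $(x-\tau)_+^2\le\tau^{2-p}x^p$ gives $\mathbb E\,\cC_k(f)\le2M^2k^{2/p-1}\|e^\phi\|^2$. Now choose $p=2+\sqrt{2\ln k}/\sigma$.
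\end{proof}

\section{An application to the detection and localization of anomalies}\label{sec:anomaly}

Formula \eqref{eq:dual} is a scan statistic. It maximizes the squared standardized response of $|f|$ over all nonnegative test vectors, for a background with covariance $I+kP$. The depth is thus the strength of the smooth part of the background relative to white noise. This leads to a performance guarantee in a deterministic model.

Fix $k\ge1$ and $\varepsilon>0$, and call $h$ \emph{regular} if $\langle(I+kP)^{-1}h,h\rangle\le\varepsilon^2$. A detector is \emph{monotone} if, whenever it accepts $h$, it also accepts every $f$ with $|f|\le|h|$.

\begin{prop}
The scattering detector, which rejects $f$ when $\cN_k(f)>444\varepsilon^2$, accepts every regular signal. If some monotone detector accepts every regular signal and rejects $f$, then the scattering detector rejects every $f'$ with $|f'|\ge22|f|$.
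\end{prop}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and \eqref{eq:resolvent}. In the second, $|f|$ has no regular majorant, so $\cC_k(f)>\varepsilon^2$. Hence $\cN_k(f')\ge\cC_k(f')\ge484\,\cC_k(f)>444\varepsilon^2$.
\end{proof}

Finally we address the localization problem raised at the end of \cite{BE}. For a nonempty set $D\subset V$, such as a time interval, we use the weight
$$
 \rho(x)=\big(1+\dist(x,D)/L\big)^{-\alpha} \, ,
$$
where on a graph the distance counts edges without orientation. The point of the next theorem is that $L$ need not grow with the number of layers.

\begin{thm}\label{thm:local}
Assume one of the following, where $C_\alpha$ and $C_{\alpha,d}$ are sufficiently large constants depending only on their indices.
\begin{enumerate}
\item $T=e^{-t\Delta_{w,a}/2}$ on a finite, weakly connected graph with at least one edge, $0<\alpha<1/2$, and $L\ge C_\alpha t\lambda_{\max}$.
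\item $T=e^{-t\Delta/2}$ for the standard nonnegative Laplacian on $\mathbb R^d$, $0<\alpha<1$, and $L\ge C_{\alpha,d}\sqrt t$.
\end{enumerate}
Then for every $f\in L^2(V,m)$ and $k\ge1$,
$$
 \frac1{28}\|\rho g_k\|^2\le\cC_k(\rho f)\le\frac7k\Big(\sum_{n=0}^{k-1}\frac{\|\rho g_n\|}{\sqrt{n+1}}\Big)^2 \, .
$$
\end{thm}
\begin{proof}
We first find a positivity preserving operator $H$ with $\|H\|\le1/10$ such that
\begin{equation}\label{eq:comm}
 |\rho Qu-Q(\rho u)|\le THT(\rho u)\qquad\text{for all }u\ge0 \, .
\end{equation}
The weight satisfies $|\rho(x)-\rho(x')|\le(\dist(x,x')/L)^\alpha\rho(x')$, and $Q=\sum c_nP^n$. It therefore suffices to bound the kernels $\dist(x,x')^\alpha P^n(x,x')$.

In case (1), $K=I-\Delta_{w,a}/\lambda_{\max}$ is a contraction with nonnegative entries, and $K^\ell(x,x')=0$ for $\ell<\dist(x,x')$. With $r=nt\lambda_{\max}$ we have $P^n=e^{-r}\sum_\ell r^\ell K^\ell/\ell!$, and hence
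$$
 \dist(x,x')\,P^n(x,x')\le r\,(KP^n)(x,x') \, .
$$
Since $\xi^\alpha\le r^\alpha(1+\xi/r)$ for $\xi\ge0$, inequality \eqref{eq:comm} holds with
$$
 H=\Big(\frac{t\lambda_{\max}}L\Big)^\alpha\sum_{n\ge1}c_nn^\alpha(I+K)P^{n-1} \, .
$$
In case (2), the Gaussian kernel satisfies $|z|^\alpha p_{nt}(z)\le C(nt)^{\alpha/2}p_{2nt}(z)$ with $C=C(\alpha,d)$. We then take $H=C(\sqrt t/L)^\alpha\sum c_nn^{\alpha/2}P^{2n-1}$. In both cases the series converges because $c_n=O(n^{-3/2})$, and $\|H\|\le1/10$ by the choice of $L$.

Now let $v_j=\rho u_j$, $W_j=\|v_j\|^2$ and $r_j=\rho q_j-Qv_j$. Then $v_{j+1}=|Sv_j-r_j|$ and $|r_j|\le THTv_j$. Since $|Sv_j|\le(I+Q)v_j$, we have $|\langle Sv_j,r_j\rangle|\le\frac15\|Tv_j\|^2$. Also $\|r_j\|^2\le\frac1{100}\|Tv_j\|^2$. Expanding the square gives
\begin{equation}\label{eq:wdiss}
 W_{j+1}\le W_j-\tfrac12\|Tv_j\|^2 \, .
\end{equation}
Moreover, $\rho q_j\le Tb_j$, where $b_j=(R+H)Tv_j\ge0$ satisfies $\|b_j\|^2\le3(W_j-W_{j+1})$.

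As in Proposition~\ref{prop:lower}, $v_0\le v_k+T\sum_{j<k}b_j$. The right inequality of the theorem now follows from \eqref{eq:primal} and \eqref{eq:stechkin} as in Corollary~\ref{cor:rates}, with the constant $1+2\cdot3=7$.

For the left inequality, assume $f\neq0$, write $\cC=\cC_k(\rho f)$, and let $e,y$ be optimal in \eqref{eq:primal}. From $v_{j+1}\le\max(v_j,\rho q_j)$ we get $v_j\le e+TY$ for all $j$, where $Y=(y^2+\sum_jb_j^2)^{1/2}$. By \eqref{eq:resolvent}, $W_0\le2k\,\cC$, so
$$
 \cC_k(v_j)\le\|e\|^2+\frac1k\big(\|y\|^2+3W_0\big)\le7\,\cC \, .
$$
Testing \eqref{eq:dual} with $v_j$ itself and using \eqref{eq:wdiss}, we obtain
$$
 W_j^2\le7\,\cC\,\big(W_j+2k(W_j-W_{j+1})\big) \, .
$$
If $W_k\le14\,\cC$, we are done. Otherwise $7\,\cC\,W_j\le W_j^2/2$ for all $j<k$, and therefore $1/W_{j+1}-1/W_j\ge1/(28k\,\cC)$. Summing over $j<k$ gives $W_k\le28\,\cC$.
\end{proof}

A large weighted residual near $D$ thus certifies that the weighted input has large capacity. Conversely, large weighted capacity forces a response in the weighted residuals of the first $k$ layers.

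We have not optimized the constants. Since $\cC_k(f)\ge\|f\|^2/(1+k)$, the capacity does not describe residual energies that decay faster than $1/k$, such as the eventual exponential regime on a fixed finite graph. We leave open whether the bound on the summed outputs can be localized, and whether wavelet scattering with several bands admits a two-sided description of the same kind.

\begin{thebibliography}{99}

\bibitem{AH} D. R. Adams and L. I. Hedberg, \emph{Function Spaces and Potential Theory}, Springer, 1996.

\bibitem{BE} B. G. Bodmann and I. Emilsdottir, \emph{A scattering transform for graphs based on heat semigroups, with an application for the detection of anomalies in positive time series with underlying periodicities}, arXiv:2208.12773.

\bibitem{Delmotte} T. Delmotte, \emph{Parabolic Harnack inequality and estimates of Markov chains on graphs}, Rev. Mat. Iberoamericana 15 (1999), 181--232.

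\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{FG} H. F\"uhr and M. Getter, \emph{Energy propagation in scattering convolution networks can be arbitrarily slow}, arXiv:2406.05121.

\bibitem{Getter25} M. Getter, \emph{Digital implementations of deep feature extractors are intrinsically informative}, arXiv:2502.15004.

\bibitem{Getter26} M. Getter, \emph{Universal admissibility for scattering transforms}, arXiv:2608.18064.

\bibitem{KSD} B. Kumar, A. K. S. Sengar and Deepmala, \emph{Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review}, arXiv:2611.23948.

\bibitem{Mallat} S. Mallat, \emph{Group invariant scattering}, Comm. Pure Appl. Math. 65 (2012), 1331--1398.

\bibitem{MW} S. Mallat and I. Waldspurger, \emph{Deep learning by scattering}, arXiv:1306.5532.

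\bibitem{PTGWH} M. Perlmutter, A. Tong, F. Gao, G. Wolf and M. Hirn, \emph{Understanding graph neural networks with generalized geometric scattering transforms}, arXiv:1911.06253.

\bibitem{Wald} I. Waldspurger, \emph{Exponential decay of scattering coefficients}, arXiv:1605.07464.

\bibitem{WGB} T. Wiatowski, P. Grohs and H. B\"olcskei, \emph{Energy propagation in deep convolutional neural networks}, IEEE Trans. Inform. Theory 64 (2018), 4819--4842.

\bibitem{ZL} D. Zou and G. Lerman, \emph{Graph convolutional neural networks via scattering}, arXiv:1804.00099.

\end{thebibliography}

\end{document}
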